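# Direct Adaptive Backstepping Control of Hyperbolic and Parabolic PDEs Without Solving Kernel Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive backstepping controllers for PDEs estimate the plant's functional coefficients and convert each new estimate into a gain by solving a kernel equation. Neural operators (NOs) accelerate this conversion. Their guarantees, however, require an accurate NO and assume that the estimate never leaves the compact set on which the NO is accurate.

We show that the conversion can be removed. We consider linear 1-D plants that backstepping maps into the standard cascade of transport or heat equations. They include coupled hyperbolic systems with distinct speeds and coupled parabolic systems with distinct constant diffusivities. The transport times or diffusivities and the signs of the actuator gains are known, the other coefficients are unknown, and only the uncontrolled boundary is measured. One model reference law learns the gain directly, using copies of the target PDE and a normalized gradient step. Without disturbances, it achieves global stability, regulation at any prescribed exponential rate, and square-integrable tracking error. It needs neither coefficient bounds nor persistent excitation. When bounds are known, it achieves exponential input-to-state stability with a linear gain from disturbances and sensor noise. An NO may supply the initial gain, and it needs no accuracy in that role.

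## 1. Introduction

Lamarque, Bhan, Shi and Krstic [1] addressed the main obstacle to real-time adaptive control of PDEs: every update of the coefficient estimate calls for a new solution of the kernel equation. For a transport PDE with recirculation, they replaced the solver by an NO trained offline. Their theorems require the NO error to be below a threshold that shrinks as the plant becomes more unstable. They cover only those solutions whose estimate remains in a set of Lipschitz functions, and they give no convergence rate. Similar hypotheses appear in the parabolic extension [2] and in the recent nonlinear extension [3].

In this paper we prove that the kernel equation need not be solved or approximated at all. The starting point is an observation in the appendix of [1]: the map from the coefficient to the kernel is an *involution*. The gain is therefore as good a parameter as the coefficient, and one may try to learn it *directly*. We do so first for the benchmark of [1], and then, by output feedback, for coupled hyperbolic and parabolic systems.

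**Indirect adaptive backstepping.** The designs for unknown functional coefficients in [4, 5, 6], including the model reference designs in [6], compute the gain from estimated plant parameters. The NO designs [1, 2, 3], which build on [7], keep this architecture. Exponential convergence was obtained in [8], for constant parameters, by finite-time identification.

**Direct adaptive control.** Direct designs for PDEs exist under distributed actuation [9, 10]. High-gain and switching controllers are surveyed in [11]. Closest to our hyperbolic design are [12, 13], which adapt a distributed gain for finite-dimensional plants with a known input delay. The plants treated here have infinite order and infinite relative degree. In the parabolic case, no finite number of time shifts or derivatives of the output recovers the input, so the classical boundedness arguments do not apply.

We borrow several finite-dimensional tools:

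- the interlaced projection algorithm [14] and the swapping argument [15];
- the input-error parametrization [16] and the estimation of a triangular interactor [17];
- sampled updates [18], and exponentially weighted norms and normalization [19];
- the role of detectability [20];
- the discovery that scale-invariant normalization with projection yields exponential stability and a linear noise gain [21];
- mirror descent [22].

**Contributions.** The main result, Theorem 2, is a direct model reference adaptive control theorem for every plant that has one of the backstepping normal forms of Section 3, with known time constants and actuator signs. It rests on three facts.

1. The exact backstepping feedback is a linear functional of scalar target systems driven by the measured input and output (Lemma 2). The involution of [1] produces this functional, in the parabolic case as well.
2. Under *any* bounded time-varying gain, the output bounds all closed-loop signals, despite the infinite relative degree (Lemma 3).
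3. With our normalization, the error caused by the motion of the gain is dominated by the prediction error (Lemma 5). Hence the adaptation gain is not restricted by the plant.

**Paper outline.** Section 2 treats the benchmark. Section 3 defines the plants, and Section 4 constructs the ideal gain. Section 5 states the design and the main result, which is proved in Section 6. Section 7 returns to neural operators.

**Notation.** We write $\|\cdot\|$ for the spatial $L^2$ norm, $|\cdot|$ for other Hilbert space and operator norms, and $a*b(x)=\int_0^xa(x-\nu)b(\nu)d\nu$. Signals vanish for $t<0$. For a prescribed rate $\sigma>0$,

$$[f]_t^2=\int_0^t \mathrm e^{2\sigma\nu}|f(\nu)|^2d\nu .$$

A *filter* is a time-invariant operator $\mathcal P$ whose transfer function is analytic and bounded on $\mathbb C_\sigma=\{\operatorname{Re}s>-\sigma\}$. By Plancherel's theorem and causality, $[\mathcal Pf]_t\le\sup_{\mathbb C_\sigma}|\mathcal P|\,[f]_t$.

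| Object | Symbol |
|---|---|
| boundary input of the target system | $v$ |
| target filter and its output | $\Phi_a$, $G_a$ |
| ideal parameter, never computed online | $\theta=(\rho,\xi,k)$ |
| learned parameter | $\hat\theta=(\hat\rho,\hat\xi,\hat k)$ |

## 2. Direct Adaptive Backstepping for the Recirculation Benchmark

The plant of [1] is

$$u_t=u_x+\beta(x)u(0,t),\qquad u(1,t)=U(t),\tag{1}$$

with $\|\beta\|_\infty\le B$. Its kernel $k=\mathcal K(\beta)$ solves $k=-\beta+k*\beta$ and satisfies $|k(x)|\le B\mathrm e^{Bx}$. The function $w=u-k*u$ obeys $w_t=w_x$, and $u=w-\beta*w$ [23, 1]. Under the control

$$U(t)=\int_0^1\hat k(x,t)u(1-x,t)dx\tag{2}$$

we therefore have

$$u(0,t+1)=w(1,t)=\int_0^1\big(\hat k(x,t)-k(x)\big)u(1-x,t)dx=:v(t).\tag{3}$$

Thus the outlet delivers a delayed linear measurement of the gain error.

**Theorem 1.** *[Full-state direct adaptive design.] Let $u_0,\hat k_0\in L^2(0,1)$ be arbitrary. Set $\hat k(\cdot,t)=\hat k_0$ for $0\le t<1$ and*

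$$\hat k(x,t+1)=\hat k(x,t)-\frac{u(0,t+1)\,u(1-x,t)}{\|u(t)\|^2},\tag{4}$$

*with no change when $u(t)=0$. Let $q=(1+B)^2\|\hat k_0-k\|^2$. Then (1), (2), (4) has a unique solution, and with $n=\lfloor t\rfloor$,*

$$\|u(t)\|\le(1+B)\,\mathrm e^{B+q/2}\min\{1,q/n\}^{n/2}\,\|u_0\|,$$

*where the last power is $1$ for $n=0$.*

*Proof.* By (3), the update (4) projects $\hat k(t)-k$ onto the orthogonal complement of $u(1-\cdot,t)$. Hence

$$a(t):=\frac{v^2(t)}{\|u(t)\|^2}=\|\hat k(t)-k\|^2-\|\hat k(t+1)-k\|^2,$$

with $a(t)=0$ if $u(t)=0$. On each unit interval the gain is bounded and is determined by the preceding interval. So $v$ solves a linear Volterra equation there, which gives existence and uniqueness.

Let $q_n=(1+B)^2\int_n^{n+1}a\,dt$. Telescoping gives $\sum q_n\le q$. On $[n,n+1]$ the function $P(t)=\|w(n)\|^2+\int_n^tv^2$ dominates $\|w(t)\|^2$ and satisfies $\dot P\le(1+B)^2aP$. Therefore $\|w(t)\|^2\le\mathrm e^{q_n}\|w(n)\|^2$ on this interval, and

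$$\|w(n+1)\|^2=P(n+1)-P(n)\le\min\{1,q_n\}\,\mathrm e^{q_n}\|w(n)\|^2.$$

Multiply these inequalities. The claim follows from the arithmetic–geometric mean inequality and $\|w(0)\|\le\mathrm e^B\|u_0\|$. ∎

The controller uses neither $B$ nor $\mathcal K$. The proof, however, relies on full-state measurement and on the target system being a pure delay. We now remove both restrictions.

## 3. Plants and Their Backstepping Normal Forms

Let $m\ge1$, $p\ge0$ and $\tau_1,\dots,\tau_{m+p}>0$ be known, and put $L=\max_i\tau_i$. The plant has state $u(t)\in L^2(0,1)^{m+p}$, input $U(t)\in\mathbb R^m$ and measured output $y(t)\in\mathbb R^m$.

We assume that an unknown bounded invertible transformation $w=\mathcal Tu$ brings the plant to one of two forms. Write $w^0=(w_1,\dots,w_m)^\top(0,t)$. The *hyperbolic form* is

$$\begin{aligned}\tau_i\partial_tw_i&=\partial_xw_i+g_i(x)w^0+d_{0,i},&&i\le m,\\ \tau_j\partial_tw_j&=-\partial_xw_j+g_j(x)w^0+d_{0,j},\quad w_j(0,t)=Q_jw^0,&&j>m.\end{aligned}\tag{H}$$

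The *parabolic form*, with $p=0$ and a known $c>\sigma$, is

$$\tau_i^2(\partial_t+c)w_i=\partial_x^2w_i+g_i(x)w^0+d_{0,i},\qquad\partial_xw_i(0,t)=0.\tag{P}$$

In both cases the vector $v=(\rho_iw_i(1,t))_{i\le m}$ and the output satisfy

$$v=U+d_1+\sum_{j>m}R_jw_j(1,t)+\sum_{i=1}^{m+p}\int_0^1F_iw_i\,dx,\qquad y=w^0+d_2.\tag{5}$$

Here $\rho_i>0$, the $g_i,Q_j$ are rows, and the $F_i,R_j$ are columns. The cascade structure means that $g_{ij}=0$ for $i\le j\le m$. All these data are unknown. The in-domain disturbance $d_0$, input disturbance $d_1$ and sensor noise $d_2$ form a signal $d$ that is bounded in time, with $d_0$ measured in the spatial $L^2$ norm. Solutions are mild solutions.

For the analysis, $B$ denotes a common bound on $|\mathcal T|$, $|\mathcal T^{-1}|$, $\rho_i$, $1/\rho_i$, $\|g_i\|$, $\|F_i\|$, $|Q_j|$ and $|R_j|$. Constants $C$ depend only on $B$ and on known design constants.

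The assumption says that nonadaptive backstepping applies to the plant. It holds in the following cases.

**Example 1.** The benchmark (1), with $y=u(0,t)$, has the form (H) with $m=1$, $p=0$, $\tau_1=\rho_1=1$, $g_1=0$ and $F_1(x)=\beta(1-x)$.

**Example 2.** Let $u=(u^-,u^+)\in\mathbb R^m\times\mathbb R^p$, $y=u^-(0,t)$, and

$$u_t+\Lambda(x)u_x=\Sigma(x)u,\qquad u^+(0,t)=Qu^-(0,t),\qquad u^-(1,t)=Ru^+(1,t)+U.$$

Suppose that $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Sigma$ are $C^2$, with $\lambda_1<\dots<\lambda_m<0<\lambda_{m+1}<\dots<\lambda_{m+p}$. A positive diagonal scaling, equal to $I$ at $x=0$, removes the diagonal of $\Sigma$ and produces the factors $\rho_i$.

By [24, Section 2 and Theorems A.1, A.2], a Volterra transformation with bounded direct and inverse kernels then replaces $\Sigma u$ by $g(x)w^0$ and preserves the condition at $x=0$. The matrix $g$ is bounded and its upper $m\times m$ block is strictly lower triangular. The kernel equations do not involve the plant's condition at $x=1$. Evaluating the inverse transformation there gives (5). Rescaling $x$ in each component by travel time gives (H), with $\tau_i=\int_0^1dx/|\lambda_i(x)|$.

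**Example 3.** Let $y=u(0,t)$, $u_x(0,t)=0$, $u(1,t)=U$, and

$$u_t=\operatorname{diag}(\tau_i^{-2})u_{xx}+\Sigma(x)u+\Sigma_0(x)u(0,t)+\int_0^x\Sigma_1(x,\nu)u(\nu,t)d\nu,$$

with $\tau_1<\dots<\tau_m$ and $C^1$ matrix coefficients. For every $c>0$, a Volterra transformation with bounded kernel maps this PDE and its condition at $x=0$ into (P), with $g$ bounded and strictly lower triangular. See [25] for $m=1$ and [26] for $m>1$. The inverse transformation at $x=1$ again gives (5).

In each example, unknown positive actuator gains can be absorbed into $\rho$, $R$ and $F$.

The next lemma regards $v$ as the input of the stable cascade, so that (5) defines $U$ and $y$. It is proved in Appendix A. Put

$$\mathcal E_0(t)=\|u_0\|+\mathrm e^{\sigma t}\|d\|_\infty .$$

**Lemma 1.** *[Target system estimates.] For each $v\in L^2_{\rm loc}$ the cascade has a unique solution, and $[w]_t\le C([v]_t+\mathcal E_0(t))$. Moreover,*

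$$U=\mathcal Uv+\eta_U,\qquad y=\mathcal Yv+\eta_y,\tag{6}$$

*where $\mathcal U,\mathcal Y$ are filters of norm at most $C$. The signals $\eta_U,\eta_y$ do not depend on $v$, and $[\eta_U]_t+[\eta_y]_t\le C\mathcal E_0(t)$.*

## 4. Linear Parametrization of the Backstepping Gain

For $a>0$, the *target filter* $\Phi_af$ is the solution $\varphi$ on $0<x<a$, with zero initial state and $\varphi(a,t)=f(t)$, of

$$\varphi_t=\varphi_x\quad\text{in case (H)},\qquad \varphi_t=\varphi_{xx}-c\varphi,\ \ \varphi_x(0,t)=0\quad\text{in case (P)}.$$

Its output is $G_af=\varphi(0,\cdot)$. Both operators act componentwise. Their transfer functions are $E(x)/E(a)$ and $1/E(a)$, where

$$E(x)=\mathrm e^{zx},\ z=s\quad\text{in case (H)},\qquad E(x)=\cosh zx,\ z=\sqrt{s+c}\quad\text{in case (P)}.$$

In case (P), $s\in\mathbb C_\sigma$ implies $|\arg z|<\pi/4$ and $\operatorname{Re}z\ge\sqrt{c-\sigma}$. So in both cases

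$$|E(x)/E(a)|\le C\mathrm e^{-(a-x)\operatorname{Re}z},\qquad 0\le x\le a,\quad s\in\mathbb C_\sigma.\tag{7}$$

From the measured signals we form

$$\phi=\mathcal F(U,y):=\big(\Phi_{2L}U,\ \Phi_{2L}y,\ (G_{\tau_j}y)_{j>m}\big),$$

$$\psi_i=\big(y_i,\ (\Phi_{\tau_i}y_j)_{j<i},\ G_{\tau_i}\phi\big),\qquad i\le m.$$

They take values in $\mathbb H=L^2(0,2L)^{2m}\times\mathbb R^{mp}$ and $\mathbb H_i=\mathbb R\times L^2(0,\tau_i)^{i-1}\times\mathbb H$, respectively.

**Lemma 2.** *[Existence of the ideal gain.] There exist $\theta_i=(\rho_i,\xi_i,k_i)\in\mathbb H_i$, with $|\theta_i|\le C$, such that every solution satisfies*

$$v_i=U_i-\langle k_i,\phi\rangle+\eta_{v,i},\tag{8}$$

$$G_{\tau_i}U_i=\langle\theta_i,\psi_i\rangle+\eta_i,\tag{9}$$

*where $[\eta_v]_t+[\eta]_t\le C\mathcal E_0(t)$. Furthermore, on $\mathbb C_\sigma$,*

$$|I-\mathcal U|+|\mathcal Y|+|\mathcal F|\le C(1+|\operatorname{Re}z|)^{-1/2},\qquad|\mathrm e^{-Lz}\mathcal Y^{-1}|\le C.\tag{10}$$

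*Proof.* It suffices to prove (8) and (9) for $u_0=0$ and $d=0$, with $\eta_v=\eta=0$. In general, apply this case to $U-\eta_U$ and $y-\eta_y$. The remainders are filtered versions of $\eta_U$ and $\eta_y$.

*Step 1: parametrization by the output.* As in flatness-based design [27], take Laplace transforms and solve in $x$ from $x=0$. This gives $w_i(x)=W_i(x)y$, where

$$W_i(x)=E(\tau_ix)\mathbf e_i^\top-\int_0^xE(\tau_i(x-\nu))h_i(\nu)d\nu,\qquad i\le m,$$

$$W_j(x)=\mathrm e^{-\tau_jzx}Q_j+\int_0^x\mathrm e^{-\tau_jz(x-\nu)}g_j(\nu)d\nu,\qquad j>m.$$

Here $\mathbf e_i$ is the $i$th unit vector. In case (H), $h_i=g_i$. In case (P), after one integration by parts, $h_i(x)=\int_0^xg_i$.

Hence $v=Vy$ and $U=Dy$, where $V$ has the rows

$$\rho_iW_i(1)=\rho_iE(\tau_i)\mathbf e_i^\top+\sum_{j<i}\int_0^{\tau_i}\xi_{ij}(x)E(x)dx\ \mathbf e_j^\top,\qquad\xi_{ij}(x):=-\frac{\rho_i}{\tau_i}h_{ij}\Big(1-\frac x{\tau_i}\Big),\tag{11}$$

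and

$$D=V-\sum_{j>m}R_jW_j(1)-\sum_{i=1}^{m+p}\int_0^1F_iW_i\,dx .$$

Both $V$ and $D$ are entire functions of $z$, and they are even in case (P).

Let $\mathcal A[a,b]$ be the set of functions $\int_a^bf(\nu)\mathrm e^{-z\nu}d\nu$ with a real matrix density $f\in L^2(a,b)$. Put $D_0=\sum_{j>m}R_jQ_j\mathrm e^{-\tau_jz}$. The formulas above show that

$$V-\operatorname{diag}(\rho_iE(\tau_i))\in\mathcal A[-L,L],\qquad D-V+D_0\in\mathcal A[-L,L],\tag{12}$$

with densities of norm at most $C$.

*Step 2: the growing part of $D$.* Let $i\le m$. In $W_i(x)-\mathrm e^{-\tau_iz(1-x)}W_i(1)$ the growing exponentials cancel, and only terms $\mathrm e^{-z\nu}$ with $0\le\nu\le2L$ remain. This difference is therefore bounded by $C$ on $\Pi=\{\operatorname{Re}z\ge-\sigma\}$. So are $\mathrm e^{-Lz}V$ and the $W_j$ with $j>m$.

Let $A\in\mathcal A[0,L]$ be the matrix with columns $\rho_i^{-1}\int_0^1F_i(x)\mathrm e^{-\tau_iz(1-x)}dx$, $i\le m$. Then

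$$D=(I-A)V-P,\qquad\text{with }|P|\le C\text{ on }\Pi.\tag{13}$$

*Step 3: the involution.* Let $\mathsf a$ be the density of $A$, and let $\mathsf k$ solve

$$\mathsf k=-\mathsf a+\mathsf k*\mathsf a\quad\text{on }(0,L).$$

This is the matrix version of $\mathsf k=\mathcal K(\mathsf a)$. The right side is a contraction in an exponentially weighted $L^2$ norm, so $\mathsf k$ exists and $\|\mathsf k\|\le C$. Extend $\mathsf k$ by zero and denote its transform by $K$.

The density of $K+A-KA$ vanishes on $(0,L)$. Hence $(I-K)(I-A)=I-\mathrm e^{-Lz}Z$ for some $Z\in\mathcal A[0,L]$. By (13), the function

$$S:=(I-K)D-V+D_0=-Z\mathrm e^{-Lz}V-(I-K)P+D_0$$

is bounded on $\Pi$. By (12) and Young's inequality, $S\in\mathcal A[-L,2L]$, with a density $\mathsf s$ of norm at most $C$.

The transform of $\mathsf s\mathbf 1_{\nu<0}$ is bounded for $\operatorname{Re}z\le0$. It is also bounded for $\operatorname{Re}z\ge0$, where it differs from $S$ by a bounded function. By Liouville's theorem and the Riemann–Lebesgue lemma it vanishes. Thus $S\in\mathcal A[0,2L]$.

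*Step 4: realization by target filters.* Multiplying $V=D-KD-S+D_0$ by $\mathrm e^{2Lz}$ gives

$$\mathrm e^{2Lz}V=\mathrm e^{2Lz}(D+D_0)-\int_0^{2L}\mathrm e^{zx}\big[\mathsf k(2L-x)D+\mathsf s(2L-x)\big]dx.$$

In case (P) we have $D_0=0$, and $V$ and $D$ are even. Taking even parts in $z$ then replaces each exponential by a hyperbolic cosine. In both cases, division by $E(2L)$ and application to $y$ yield

$$v=U-\int_0^{2L}\big[\mathsf k(2L-x)\,\Phi_{2L}U+\mathsf s(2L-x)\,\Phi_{2L}y\big]dx+\sum_{j>m}R_jQ_jG_{\tau_j}y.$$

Row $i$ of this identity defines $k_i$ and proves (8). Dividing (11) by $E(\tau_i)$ gives

$$G_{\tau_i}v_i=\rho_iy_i+\sum_{j<i}\langle\xi_{ij},\Phi_{\tau_i}y_j\rangle,$$

which together with (8) proves (9).

*Step 5: proof of (10).* By (7) and (11), the matrix $\Xi=\operatorname{diag}(1/E(\tau_i))V$ is bounded. It is lower triangular with diagonal $\rho$, so $\Xi^{-1}$ is bounded too. We have $\mathcal Y=V^{-1}=\Xi^{-1}\operatorname{diag}(1/E(\tau_i))$ and, by (13), $I-\mathcal U=A+P\mathcal Y$. The first bound now follows from (7) and the Cauchy–Schwarz inequality applied to $A$. The second was noted in Step 2. ∎

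## 5. Direct Adaptive Output-Feedback Design

Let $r$ be a bounded $\mathbb R^m$-valued command, with $r=0$ for regulation. The reference model is $\varphi^r=\Phi_Lr$, with output $y^r=G_Lr$. Define

$$\omega_i=\big(\varphi_i^r(\tau_i,\cdot),\ (\varphi^r_j|_{(0,\tau_i)})_{j<i},\ \phi\big)\in\mathbb H_i.$$

The control and the prediction error are

$$U_i=\langle\hat\theta_i,\omega_i\rangle,\qquad e_i=G_{\tau_i}U_i-\langle\hat\theta_i,\psi_i\rangle.\tag{14}$$

Choose any update period $T>0$ and any $\gamma\in(0,1]$. Let $t_n=nT$ and $\hat\theta(t)=\hat\theta^n$ on $[t_n,t_{n+1})$. Given $N_0\ge0$, define

$$N_n=N_0+[\omega]_{t_n}^2+[\psi]_{t_n}^2,\qquad\zeta_i^n=\frac{\gamma}{N_{n+1}}\int_{t_n}^{t_{n+1}}\mathrm e^{2\sigma t}e_i\psi_i\,dt.\tag{15}$$

Quotients by $N_{n+1}$ are taken to be zero when $N_{n+1}=0$. In that case $\omega$, $\psi$, $U$ and $e$ vanish up to $t_{n+1}$.

Write $\theta=(\rho,\kappa)$ with $\kappa=(\xi,k)$, and split $\zeta^n$ in the same way. The estimate ranges over $\Theta=J_1\times\dots\times J_m\times\mathcal C$. Each $J_i$ is $(0,\infty)$ or a compact subinterval of it, and $\mathcal C$ is closed and convex. The update is

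$$\hat\kappa^{n+1}=\operatorname{Proj}_{\mathcal C}(\hat\kappa^n+\zeta_\kappa^n),\qquad\hat\rho_i^{n+1}=\operatorname{Proj}_{J_i}\chi^{-1}\big(\chi(\hat\rho_i^n)+\zeta^n_{\rho_i}\big).\tag{16}$$

Here Proj is the nearest-point projection, $\chi(a)=a-1/a$, and $\chi^{-1}(b)=(b+\sqrt{b^2+4})/2$. The map $\chi$ will keep $\hat\rho_i$ away from zero without a known lower bound on $\rho_i$. We measure the parameter error by

$$\Delta(\theta,\hat\theta)=\frac12|\theta-\hat\theta|^2+\sum_{i=1}^m\Big(\frac{\rho_i}{\hat\rho_i}-1-\ln\frac{\rho_i}{\hat\rho_i}\Big).$$

**Theorem 2.** *[Direct adaptive backstepping.] Let $\sigma>0$, and let the plant have the form (H) or (P) with (5). For all $u_0\in L^2$, $\hat\theta^0\in\Theta$ and bounded $r,d$, the closed loop with (14)–(16) has a unique global solution.*

*(i) [No prior bounds.] Take $J_i=(0,\infty)$, $\mathcal C$ the whole space, and $N_0=1$. Suppose that $d=0$, and put $\Gamma_0=\|u_0\|^2+\Delta(\theta,\hat\theta^0)$. Then, for all $t\ge0$,*

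$$\Delta(\theta,\hat\theta(t))\le M\Gamma_0,\qquad\|u(t)\|\le M\big(\sqrt{\Gamma_0}\,\mathrm e^{-\sigma t}+\|r\|_\infty\big),\tag{17}$$

$$\int_0^\infty|y-y^r|^2dt\le M\Gamma_0\big(1+\|r\|_\infty^2\big).\tag{18}$$

*The constant $M$ depends only on $B$, an upper bound for $\Gamma_0$, and the design constants. If $r=0$, then $\hat\theta(t)$ converges in norm.*

*(ii) [Robustness under prior bounds.] Take $N_0=0$ and compact $J_i$. Suppose that $|\vartheta|\le B_\Theta$ for all $\vartheta\in\Theta$ and that $\min J_i\ge1/B_\Theta$. There exist $\epsilon_*,M>0$, depending only on $B$, $B_\Theta$ and the design constants, such that $\operatorname{dist}(\theta,\Theta)\le\epsilon_*$ implies*

$$\|u(t)\|\le M\big(\mathrm e^{-\sigma t}\|u_0\|+\|d\|_\infty+\|r\|_\infty\big),\qquad t\ge0.\tag{19}$$

*In both parts, the states of the controller's target filters obey the same bound as $u$.*

Since $G_{\tau_i}\phi=\mathcal F(G_{\tau_i}U,G_{\tau_i}y)$, the controller in (i) consists of inner products and a fixed number of scalar transport or heat equations with constant coefficients. Its work per time step is proportional to the number of grid points. The weights in (15) amount to a forgetting factor, as one sees by dividing numerator and denominator by $\mathrm e^{2\sigma t_{n+1}}$.

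## 6. Stability Analysis

In this section we prove Theorem 2. Put

$$\mathcal E(t)=\mathcal E_0(t)+\mathrm e^{\sigma t}\|r\|_\infty,$$

and note that $\mathcal E(t+\ell)\le\mathrm e^{\sigma\ell}\mathcal E(t)$. The regressors are filtered versions of $U$, $y$ and $r$, so Lemma 1 gives

$$[\omega]_t+[\psi]_t\le C\big([v]_t+\mathcal E(t)\big).\tag{20}$$

Several lemmas assume that, for some number $\bar\theta$,

$$|\hat\theta(t)|\le\bar\theta,\qquad\hat\rho_i(t)\ge1/\bar\theta\qquad\text{for all }t\text{ and }i.\tag{21}$$

Their constants may also depend on $\bar\theta$. We verify (21) at the end.

**Lemma 3.** *[Closed loop under an arbitrary bounded gain.] Let $\hat\theta$ be any piecewise constant function satisfying (21). The plant under the control (14) has a unique solution, and for all $t,\ell\ge0$,*

$$[v]_{t+\ell}\le C_\ell\big([v]_t+\mathcal E(t)\big),\tag{22}$$

$$[v]_t\le C\big([y]_t+\mathcal E(t)\big),\tag{23}$$

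$$\mathrm e^{\sigma t}\|u(t)\|\le C\big([v]_t+\mathcal E(t)\big).\tag{24}$$

*The bound (24) also holds for the states of the target filters.*

*Proof.* Write $U=\hat k(t)\phi+U^r$. By the method of characteristics or the maximum principle, $|U^r|\le C\|r\|_\infty$. By (6), the closed loop is equivalent to

$$v=H(t)\mathcal Sv+\bar\eta,\tag{25}$$

where

$$\mathcal Sv=\big((I-\mathcal U)v,\ \mathcal F(\mathcal Uv,\mathcal Yv)\big),\qquad H=[\,I\ \ \hat k\,],\qquad\bar\eta=U^r-\eta_U+\hat k\mathcal F(\eta_U,\eta_y).$$

We have $|H|\le C$ and $[\bar\eta]_t\le C\mathcal E(t)$. By (10), $|\mathcal S|\le C(1+|\operatorname{Re}z|)^{-1/2}$.

*Existence and growth.* Choose $\alpha>0$ such that $\sup|H|\cdot|\mathcal S(s)|\le1/2$ for $\operatorname{Re}s\ge\alpha$. Then $H\mathcal S$ is causal and has norm at most $1/2$ on $L^2(\mathrm e^{-2\alpha t}dt)$. So (25) has a unique solution on every finite interval.

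On $(t,t+\ell)$, the function $v^+=v\mathbf 1_{(t,t+\ell)}$ solves $v^+=H\mathcal Sv^++f$, with $f=H\mathcal S(v\mathbf 1_{(0,t)})+\bar\eta$. Comparing the two exponential weights on this interval gives

$$[v^+]_{t+\ell}\le2\mathrm e^{(\sigma+\alpha)\ell}[f]_{t+\ell}\le C_\ell\big([v]_t+\mathcal E(t)\big),$$

which proves (22).

*Proof of (23) in case (H).* By (10), $\mathrm e^{-Ls}\mathcal Y^{-1}$ is a filter. It maps $y-\eta_y$ to $v(\cdot-L)$. Hence $[v]_{\max\{t-L,0\}}\le C([y]_t+\mathcal E(t))$. Now apply (22) with $\ell=L$.

*Proof of (23) in case (P).* No delay makes $\mathcal Y^{-1}$ bounded, so we smooth it instead. For $\delta>0$ let $X_\delta=\exp(-\delta z^{3/2})$. On $\mathbb C_\sigma$ we have $|\arg z^{3/2}|<3\pi/8$, and (10) gives

$$|X_\delta\mathcal Y^{-1}|\le C\exp\big(L|z|-\delta\cos(3\pi/8)|z|^{3/2}\big)\le C_\delta.$$

Moreover $|1-X_\delta|\le\min\{2,\delta|z|^{3/2}\}$ and $|\mathcal S|\le C|z|^{-1/2}$, so $|(1-X_\delta)\mathcal S|\le C\delta^{1/3}$. Insert

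$$\mathcal Sv=(1-X_\delta)\mathcal Sv+\mathcal S\,(X_\delta\mathcal Y^{-1})(y-\eta_y)$$

into (25). This gives $[v]_t\le C\delta^{1/3}[v]_t+C_\delta([y]_t+\mathcal E(t))$. Choose $\delta$ with $C\delta^{1/3}\le1/2$.

The pointwise bound (24) is proved in Appendix B. ∎

Lemma 3 also shows that the adaptive loop is well posed. The values $\hat\theta^0,\dots,\hat\theta^n$ determine the solution up to $t_{n+1}$, and this solution determines $\hat\theta^{n+1}$.

For a comparison parameter $\vartheta\in\Theta$, let $\eta_i^\vartheta=G_{\tau_i}U_i-\langle\vartheta_i,\psi_i\rangle$. By (9) and (14),

$$e_i=\langle\vartheta_i-\hat\theta_i,\psi_i\rangle+\eta_i^\vartheta,\qquad\eta_i^\vartheta=\eta_i+\langle\theta_i-\vartheta_i,\psi_i\rangle.\tag{26}$$

Define

$$a_n=\frac{[e]^2_{t_{n+1}}-[e]^2_{t_n}}{N_{n+1}},\qquad b_n=\frac{[\eta^\vartheta]^2_{t_{n+1}}-[\eta^\vartheta]^2_{t_n}}{N_{n+1}}.$$

**Lemma 4.** *[Properties of the update law.] For every $\vartheta\in\Theta$ and every $n$,*

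$$|\hat\theta^{n+1}-\hat\theta^n|\le|\zeta^n|\le\gamma\sqrt{a_n},\tag{27}$$

$$\Delta(\vartheta,\hat\theta^{n+1})\le\Delta(\vartheta,\hat\theta^n)-\frac\gamma4a_n+\gamma b_n.\tag{28}$$

*Proof.* The Cauchy–Schwarz inequality and $[\psi]^2_{t_{n+1}}\le N_{n+1}$ give $|\zeta^n|\le\gamma\sqrt{a_n}$.

The function $\Delta$ is the Bregman distance of $\Upsilon(\theta)=\frac12|\theta|^2-\sum_i\ln\rho_i$, which is strongly convex with modulus one. The $\rho_i$-component of $\nabla\Upsilon$ is the increasing function $\chi(\rho_i)$. Hence (16) implies

$$\big\langle\nabla\Upsilon(\hat\theta^{n+1})-\nabla\Upsilon(\hat\theta^n)-\zeta^n,\ \vartheta-\hat\theta^{n+1}\big\rangle\ge0\qquad\text{for all }\vartheta\in\Theta.$$

Taking $\vartheta=\hat\theta^n$ completes the proof of (27). For general $\vartheta$, the three-point identity for Bregman distances gives

$$\begin{aligned}\Delta(\vartheta,\hat\theta^{n+1})-\Delta(\vartheta,\hat\theta^n)&=-\Delta(\hat\theta^{n+1},\hat\theta^n)-\big\langle\nabla\Upsilon(\hat\theta^{n+1})-\nabla\Upsilon(\hat\theta^n),\vartheta-\hat\theta^{n+1}\big\rangle\\&\le-\tfrac12|\hat\theta^{n+1}-\hat\theta^n|^2-\langle\zeta^n,\vartheta-\hat\theta^{n+1}\rangle\\&\le\tfrac12|\zeta^n|^2-\langle\zeta^n,\vartheta-\hat\theta^n\rangle.\end{aligned}$$

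By (26), $\langle\zeta^n,\vartheta-\hat\theta^n\rangle\ge\gamma(a_n-\sqrt{a_nb_n})\ge\gamma(\frac34a_n-b_n)$. Since $\gamma\le1$, (28) follows. ∎

**Lemma 5.** *[The prediction error bounds the tracking error.] If the adaptive loop satisfies (21), then $[y-y^r]_t\le C[e]_t$ for all $t$.*

*Proof.* The filter $G_{\tau_i}$ is convolution with a positive measure $\mu_i$. In case (H) this is a unit mass at $\tau_i$. In case (P) it has a density bounded by $C\mathrm e^{-c\nu}$. The swapping term is

$$\Omega_i(t):=G_{\tau_i}U_i-\langle\hat\theta_i,G_{\tau_i}\omega_i\rangle=\int\big\langle\hat\theta_i(t-\nu)-\hat\theta_i(t),\ \omega_i(t-\nu)\big\rangle\,\mu_i(d\nu).$$

Minkowski's inequality gives $[\Omega_i]_t\le\int_0^t\mathrm e^{\sigma\nu}\mathcal I(\nu)^{1/2}\mu_i(d\nu)$, where

$$\mathcal I(\nu)=\int_0^{t-\nu}|\hat\theta(t'+\nu)-\hat\theta(t')|^2\,\mathrm e^{2\sigma t'}|\omega(t')|^2dt'.$$

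The interval $(t',t'+\nu]$ contains at most $1+\nu/T$ updates. So (27) yields

$$|\hat\theta(t'+\nu)-\hat\theta(t')|^2\le\Big(1+\frac\nu T\Big)\sum_{n:\ t'<t_{n+1}\le t}a_n.$$

Exchange the sum and the integral, and use $[\omega]_{t_{n+1}}^2\le N_{n+1}$:

$$\mathcal I(\nu)\le\Big(1+\frac\nu T\Big)\sum_{t_{n+1}\le t}a_nN_{n+1}\le\Big(1+\frac\nu T\Big)[e]_t^2.$$

Hence $[\Omega_i]_t\le C[e]_t$.

The transfer functions show that $G_{\tau_i}\omega_i=(y_i^r,(\Phi_{\tau_i}y_j^r)_{j<i},G_{\tau_i}\phi)$. Therefore

$$\hat\rho_i(y_i-y_i^r)=\Omega_i-e_i-\sum_{j<i}\big\langle\hat\xi_{ij},\Phi_{\tau_i}(y_j-y_j^r)\big\rangle.$$

Induction on $i$, using (21), finishes the proof. ∎

**Lemma 6.** *[Closed-loop energy estimate.] Suppose that the adaptive loop satisfies (21), and that some $\vartheta\in\Theta$ has $\Delta(\vartheta,\hat\theta^n)\le\bar\theta$ for all $n$. Let $\epsilon=|\vartheta-\theta|$. There is a constant $C_*$, independent of $n$ and $\epsilon$, such that*

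$$N_n+[v]_{t_n}^2\le C_*\big(N_0+\mathcal E(t_n)^2+\epsilon^2N_n\big).\tag{29}$$

*Proof.* Fix $n$. Let $X$ be the expression in parentheses in (29), and let $Y_j=X+[e]_{t_j}^2$. By (26) and Lemma 2,

$$[\eta^\vartheta]_{t_n}^2\le CX.\tag{30}$$

Lemma 5 and (23) give $[v]_{t_j}^2\le CY_j$ for $j\le n$. Then (20) and (22) give $N_{j+1}\le CY_j$ for $j<n$. Consequently

$$Y_{j+1}=Y_j+a_jN_{j+1}\le(1+Ca_j)Y_j,\qquad j<n.\tag{31}$$

Let $n_0$ be the largest index in $\{0,\dots,n\}$ with $N_{n_0}\le X$. It exists because $N_0\le X$. Since $[\psi]^2_{t_{n_0}}\le X$, relations (26) and (30) imply $Y_{n_0}\le CX$.

For $n_0\le j<n$ we have $N_{j+1}>X$, so (30) gives $\sum_{j=n_0}^{n-1}b_j\le C$. Summing (28) over the same range gives

$$\sum_{j=n_0}^{n-1}a_j\le\frac{4\bar\theta}{\gamma}+4C.$$

By (31), $Y_n\le CX$. Hence $[v]_{t_n}^2\le CX$, and (20) gives $N_n\le CX$. ∎

**Proof of Theorem 2.** *Part (i).* Take $\vartheta=\theta$. Since $N_n\ge1$ and $d=0$, Lemma 2 gives $\sum_nb_n\le C\|u_0\|^2$. By (28),

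$$\Delta(\theta,\hat\theta^n)+\frac\gamma4\sum_{j<n}a_j\le C\Gamma_0,\tag{32}$$

where $C$ depends only on $B$ and the design constants. This proves the first bound in (17). Because $a-1-\ln a\to\infty$ as $a\to\infty$, it also gives the hypotheses of Lemma 6, with $\bar\theta$ determined by $B$ and a bound on $\Gamma_0$.

Lemma 6 with $\epsilon=0$ gives $N_n\le M(1+\mathcal E(t_n)^2)$, and so $[\phi]_t\le M(1+\mathcal E(t))$. By (8),

$$v=(\hat k-k)\phi+U^r+\eta_v.$$

Since $|\hat k-k|\le C\sqrt{\Gamma_0}$, we obtain $[v]_t\le M(\sqrt{\Gamma_0}+\mathrm e^{\sigma t}\|r\|_\infty)$. Now (24) completes the proof of (17).

For tracking, (32) and the bound on $N_n$ give

$$\int_0^\infty|e|^2dt\le\sum_n\mathrm e^{-2\sigma t_n}a_nN_{n+1}\le M\Gamma_0\big(1+\|r\|_\infty^2\big).$$

Every signal satisfies $\int_0^\infty|f|^2dt=2\sigma\int_0^\infty\mathrm e^{-2\sigma t}[f]_t^2dt$. Hence Lemma 5 yields (18).

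If $r=0$, then $N_n$ is bounded, so $[\psi]_\infty$ and $[e]_\infty$ are finite. By (15), $\sum_n|\zeta^n|\le[e]_\infty[\psi]_\infty$. By (27), $\hat\theta^n$ converges.

*Part (ii).* Let $\vartheta$ be the point of $\Theta$ nearest to $\theta$. Projection ensures the hypotheses of Lemma 6, with $\bar\theta$ determined by $B_\Theta$. Set $\epsilon_*=(2C_*)^{-1/2}$. Since $N_n$ is finite, the last term of (29) is absorbed by the left side, which leaves $[v]_{t_n}^2\le C_*\mathcal E(t_n)^2$. Thus $[v]_t\le C\mathcal E(t)$ for all $t$, and (24) gives (19). ∎

## 7. The Role of the Neural Operator

By Theorems 1 and 2(i), an NO evaluated once at a nominal plant is an admissible initial gain, whatever its error. The error affects the transient bounds but not stability.

Offline learning can also supply a small basis for the gain. A DeepONet for $\kappa$ returns a linear combination of fixed trunk functions, with coefficients computed by the branch network.

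**Corollary 1.** *[Adapting only the trunk coefficients.] Fix $B$ and the design constants. There exist $\epsilon_*,M,\bar\kappa>0$ with the following property. Let $\mathcal V$ be the span of any finite set of trunk functions, and take*

$$N_0=0,\qquad J_i=[1/B,B],\qquad\mathcal C=\{\hat\kappa\in\mathcal V:|\hat\kappa|\le\bar\kappa\}.$$

*Then (19) holds for every plant with bound $B$ and $\operatorname{dist}(\kappa,\mathcal V)\le\epsilon_*$, and for every $\hat\theta^0\in\Theta$.*

*Proof.* Let $\bar\kappa$ be the bound on $|\kappa|$ from Lemma 2. The orthogonal projection of $\kappa$ onto $\mathcal V$ lies in $\mathcal C$, so $\operatorname{dist}(\theta,\Theta)=\operatorname{dist}(\kappa,\mathcal V)$. The number $B_\Theta$ can be chosen independently of $\mathcal V$. Apply Theorem 2(ii). ∎

Thus accuracy is required of the trunk space alone. A finite-dimensional $\mathcal V$ that serves a whole family of plants exists whenever their ideal gains form a relatively compact set.

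For the benchmark (1), the proof of Lemma 2 gives

$$\mathsf k=\mathcal K(\beta),\qquad\mathsf s(\nu)=\int_\nu^1\mathsf k(x)\beta(1+\nu-x)dx$$

on $(0,1)$, and both vanish on $(1,2)$. They depend continuously on $\beta$. The corollary therefore applies to the compact sets of bounded, uniformly Lipschitz coefficients used in [1]. Compactness is now a condition on the true plants, and nothing is assumed about the trajectory of the estimate.

## 8. Conclusion

For linear plants with a hyperbolic or parabolic backstepping normal form, the kernel is needed only to prove that an ideal gain exists. That gain can be learned from boundary signals, with a prescribed regulation rate and, under prior bounds, a linear disturbance gain.

The design requires the numbers $\tau_i$ and the signs of the actuator gains. The constants in Theorem 2 are not optimized and may be large, and the limit of the learned gain need not be the ideal gain. We have not analyzed spatial discretization of the filters or performed simulations.

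## Appendix A. Estimates for the Target System

We prove Lemma 1. Let $f_i=g_iw^0+d_{0,i}$. For $i\le m$, this source involves only $w^0_1,\dots,w^0_{i-1}$, so the equations can be solved in order.

*Case (H).* Extend the initial data by zero outside $(0,1)$. For $i\le m$ and $j>m$,

$$w_i(x,t)=w_i\Big(x+\frac t{\tau_i},0\Big)+\frac{v_i(t-\tau_i(1-x))}{\rho_i}+\int_x^1f_i\big(\nu,t-\tau_i(\nu-x)\big)d\nu,$$

$$w_j(x,t)=w_j\Big(x-\frac t{\tau_j},0\Big)+Q_jw^0(t-\tau_jx)+\int_0^xf_j\big(\nu,t-\tau_j(x-\nu)\big)d\nu.$$

All delays are at most $L$. The Cauchy–Schwarz inequality and induction on the component give

$$[w]_t+[w^0]_t+\sum_{j>m}[w_j(1,\cdot)]_t+\mathrm e^{\sigma t}\|w(t)\|\le C\big([v]_t+\mathcal E_0(t)\big).\tag{33}$$

*Case (P).* In the appendices, a bar denotes multiplication by $\mathrm e^{\sigma t}$, and $\pi_a(t)=t^{-a}\mathrm e^{-(c-\sigma)t}$. Consider

$$\tau^2(\partial_t+c)\varphi=\varphi_{xx}+f,\qquad\varphi_x(0,t)=0,\qquad\varphi(1,t)=b(t).$$

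The standard heat kernel estimates are

$$\begin{aligned}\|\bar\varphi\|&\le C\pi_0\|\varphi_0\|+C\pi_{3/4}*\big(|\bar b|+\|\bar f\|\big),\\|\bar\varphi(0,\cdot)|&\le C\pi_{1/4}\|\varphi_0\|+C\pi_{1/4}*\big(|\bar b|+\|\bar f\|\big).\end{aligned}\tag{34}$$

They follow by expansion in $\cos((n-\frac12)\pi x)$, using $\sum_n\mathrm e^{-n^2t}=O(t^{-1/2})$ and $\sum_nn^2\mathrm e^{-n^2t}=O(t^{-3/2})$. For the kernel from $b$ to $\varphi(0,\cdot)$, boundedness near $t=0$ follows from the method of images.

We have $\pi_0,\pi_{1/4}\in L^2$ and $\pi_{1/4},\pi_{3/4}\in L^1$. Young's inequality and induction on $i$ therefore give $[w]_t+[w^0]_t\le C([v]_t+\mathcal E_0(t))$.

In both cases, split the solution into its response to $v$ and its response to $(u_0,d)$. The first is causal, time invariant and bounded in the weighted norm, so through (5) it defines filters $\mathcal U$ and $\mathcal Y$. The second defines $\eta_U$ and $\eta_y$. ∎

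## Appendix B. Pointwise-in-Time Bounds

We prove (24). In case (H) it is contained in (33). The state of each target filter is a finite window of its input, so it obeys the same bound.

In case (P), fix $t_*$, put $X=[v]_{t_*}+\mathcal E(t_*)$, and work on $(0,t_*)$. Since $\pi_{1/4}\in L^2$, the second line of (34) gives

$$|\bar w^0|+|\bar y|\le CX(1+\pi_{1/4}).\tag{35}$$

Let $f=\|\bar w\|+|\bar\phi|$. By Lemma 1 and (20), $\|f\|_{L^2(0,t_*)}\le CX$. By (14) and (5), $|\bar U|+|\bar v|\le C(f+X)$.

Apply the first line of (34) to $w$, $\Phi_{2L}U$ and $\Phi_{2L}y$. Since $\pi_{3/4}*(1+\pi_{1/4})$ is bounded, we obtain

$$f\le CX+C\pi_{3/4}*f.$$

Substitute this inequality into itself twice. The convolution $\pi_{3/4}*\pi_{3/4}*\pi_{3/4}$ is a multiple of $\pi_{1/4}\in L^2$, so

$$f\le CX+C\pi_{1/4}*f\le CX$$

almost everywhere. In particular $v$ is locally bounded, so $w$ is continuous in $L^2$ and (24) holds for every $t$. Finally, $|\bar U|\le CX$, (35) and (34) bound the states and outputs of the filters driven by $U$ and $y$. One more application of (34) bounds the filters driven by those outputs. ∎
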